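\documentclass[12pt]{iopart}

\usepackage{iopams}
\usepackage{amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\dist}{\mathop{\rm dist}\nolimits}
\newcommand{\supp}{\mathop{\rm supp}\nolimits}
\newcommand{\sign}{\mathop{\rm sign}\nolimits}
\newcommand{\QED}{\hfill$\blacksquare$\smallskip\par}

\begin{document}

\title[The square-root Lasso iteration in Hilbert spaces]{Norm convergence and linear rates for an iterative square-root Lasso algorithm in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{indented}
\item[]
\end{indented}

\begin{abstract}
SQRT-ISTA is an iterative soft-thresholding algorithm for the square-root Lasso, with a threshold proportional to the current residual. Boccacci, De Mol and Loris proved that it converges in finite dimension, and that the limit is a minimiser if its residual is not zero. We remove the restriction on the dimension: for any bounded operator $A$ between Hilbert spaces and any stepsize $0<\tau<2/\|A\|^2$, the path of the iterates has finite length in the $\ell^1$-norm. If the limit residual is not zero, they converge linearly to a minimiser. In an infinite-dimensional data space, this happens for all data outside a meagre subspace. For $\tau\leq 1/\|A\|^2$, we prove that the iterates are uniformly sparse and always converge linearly, even when the residual vanishes and the limit is not a minimiser. The Hilbert space convergence theorem extends to the group square-root Lasso, whereas the unconditional linear rate does not.
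\end{abstract}

\section{Introduction}
\label{intro}

Let $A\neq 0$ be a bounded linear operator from a real Hilbert space $\mathcal{F}$ of objects to a real Hilbert space $\mathcal{G}$ of data. We are interested in recovering an object $f$ from a noisy measurement $g$ of $Af$, knowing that $f$ has few nonzero coefficients $f_\gamma=(f,\varphi_\gamma)$ on a finite or countable orthonormal basis $\{\varphi_\gamma\}_{\gamma\in\Gamma}$. The square-root Lasso \cite{Belloni2011}, or scaled Lasso \cite{Sun2012}, does this by minimising
\begin{equation}\label{phi}
\Phi_\mu(f)=\|Af-g\|+\mu\,\|f\|_1,\qquad \|f\|_1=\sum_{\gamma\in\Gamma}w_\gamma|f_\gamma|,
\end{equation}
where $\mu>0$ and the weights satisfy $w_\gamma\geq c>0$. Since the residual is not squared, the minimisers scale with the data. The price is that neither term of (\ref{phi}) is smooth.

Boccacci, De Mol and Loris \cite{BDL2025} studied the following iteration for this problem, which they called SQRT-ISTA:
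\begin{equation}\label{iter}
f_{k+1}=S_{2\tau\mu\sigma_k}\!\left(f_k+\tau A^*(g-Af_k)\right),\qquad \sigma_k=\|Af_k-g\|.
\end{equation}
Here $(S_t x)_\gamma=\sign(x_\gamma)\max\{0,|x_\gamma|-tw_\gamma/2\}$, and $f_0$ is any element of $\mathcal{F}$ with $\sigma_0>0$. Their main theorem states that, for $\mathcal{F}=\mathbb{R}^d$ and $0<\tau<2/\|A\|^2$, the iterates converge, and that the limit minimises (\ref{phi}) if $\sigma_*=\lim_k\sigma_k$ is positive. They also obtain the rate $O(1/k)$ for the cost function when $\tau\leq 1/\|A\|^2$ and $\sigma_*>0$, and they show on an example that the limit need not be a minimiser when $\sigma_*=0$. As they point out, the algorithm makes sense in infinite dimension but their proof does not cover that case. It uses the compactness of bounded sets, an estimate involving $\sqrt d$, and the Kurdyka--{\L}ojasiewicz property of semi-algebraic functions.

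Much more is known about the Iterative Soft-Thresholding Algorithm (ISTA) for the ordinary Lasso, in which the threshold is fixed. In Hilbert spaces it converges in norm \cite{Daubechies2004}. A linear rate was obtained in \cite{Bredies2008} under an injectivity or nondegeneracy condition, and in \cite{Garrigos2020} without any condition. The latter proof shows that the iterates stay in a finite-dimensional subspace, by an estimate that degenerates as the threshold tends to zero. For the square-root Lasso, linear rates have been proved for other algorithms, in finite dimension and under hypotheses on $A$. The rate of \cite{Li2020} for a proximal gradient method is local and relies on restricted strong convexity away from zero residuals. The rate of \cite{Mayrink2024} for iteratively reweighted least squares relies on a null-space property.

We shall prove the following results for (\ref{iter}), in any dimension and assuming only that $A$ is bounded.
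\begin{itemize}
\item For $0<\tau<2/\|A\|^2$, the series $\sum_{k\geq1}\|f_{k+1}-f_k\|_1$ converges. If $\sigma_*>0$, the iterates converge linearly to a minimiser (Theorem \ref{th_hilbert}).
\item For $0<\tau\leq1/\|A\|^2$, the convergence is linear whatever the value of $\sigma_*$, and the number of nonzero coefficients stays bounded (Theorem \ref{th_linear}).
\item The hypothesis $\sigma_*>0$, which can only be checked a posteriori, follows from conditions on the data alone. These hold generically when $\mathcal{G}$ is infinite-dimensional (Corollaries \ref{cor_generic} and \ref{cor_sparse}).
\end{itemize}
The main difficulty is the case $\sigma_*=0$, in which the threshold disappears and the iterates approach a point where the residual is not differentiable.

Several of our tools are borrowed. For the Lasso, the route from Hoffman's lemma \cite{Hoffman1952} to an error bound, and then to a {\L}ojasiewicz inequality, is described in \cite{Bolte2017}. The finite ``extended support'' and the gap that surrounds it are used in Hilbert spaces in \cite{Garrigos2020}. Proposition \ref{prop_speed} has a known counterpart for proximal gradient methods with a Lipschitz gradient and a constant step \cite{Zhang2019}. The rescaling in Proposition \ref{prop_tail} is modelled on the extinction profiles of one-homogeneous gradient flows (see \cite{Bungert2021} and the references therein).

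Section \ref{algorithm} contains the convergence analysis. Section \ref{group} treats the group square-root Lasso, and Section \ref{conclusion} discusses what remains open.

\section{The SQRT-ISTA algorithm in Hilbert spaces}
\label{algorithm}

\subsection{Reformulation of the algorithm}

We write $R(f)=\mu\|f\|_1$, and denote by $\mathcal{F}_1$ the Banach space of the $f\in\mathcal{F}$ with $\|f\|_1<\infty$. Since $c\|f\|\leq\|f\|_1$, the convex and lower semicontinuous function $\Phi_\mu$ is coercive on $\mathcal{F}$, so it has a minimiser.

We use the standard rules of subdifferential calculus in $\mathcal{F}$ \cite[Chapter 16]{Bauschke2011}. A vector $s\in\mathcal{F}$ belongs to $\partial R(f)$ if and only if $|s_\gamma|\leq\mu w_\gamma$ for all $\gamma$ and $s_\gamma=\mu w_\gamma\sign(f_\gamma)$ on $\supp f=\{\gamma:f_\gamma\neq0\}$. In particular,
\begin{equation}\label{suppbound}
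\mu^2\sum_{\gamma\in\supp f}w_\gamma^2\leq\|s\|^2\qquad\mbox{for } s\in\partial R(f).
\end{equation}
The first term of (\ref{phi}) being continuous, we also have
\begin{equation}\label{subphi}
\fl\partial\Phi_\mu(f)=\left\{s-A^*u:\ s\in\partial R(f),\ \|u\|\leq1,\ (u,g-Af)=\|g-Af\|\right\}.
\end{equation}

If some $\sigma_k$ is zero, the sequence is constant from that index on and our convergence statements are trivial. Unless stated otherwise, we therefore assume that all $\sigma_k$ are positive. We assume throughout that $0<\tau<2/\|A\|^2$, and we put $\beta=1-\tau\|A\|^2/2>0$.

It is helpful to regard $h_k=\tau\sigma_k$ as a time step. We introduce the normalised residual and the velocity,
\begin{equation}
u_k=\frac{g-Af_k}{\sigma_k},\qquad v_k=\frac{f_{k+1}-f_k}{h_k},
\end{equation}
together with $\rho_k=\sigma_{k+1}/\sigma_k$ and $\delta_k=u_k-u_{k+1}$. Since $S_{2\mu h_k}$ is the proximity operator of $h_kR$, the iteration (\ref{iter}) is equivalent to
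\begin{equation}\label{defs}
s_{k+1}:=A^*u_k-v_k\in\partial R(f_{k+1}).
\end{equation}
By (\ref{suppbound}), each $f_k$ with $k\geq1$ has finite support. By (\ref{subphi}),
\begin{equation}\label{defxi}
\xi_{k+1}:=s_{k+1}-A^*u_{k+1}=A^*\delta_k-v_k\in\partial\Phi_\mu(f_{k+1}).
\end{equation}

\subsection{Convergence properties}

Our first lemma refines the descent and subgradient estimates of \cite{BDL2025}. The terms containing $\delta_k$ will be needed in Section \ref{vanishing}.

\begin{lemma}\label{lem_step}
For $k\geq0$, we have $\|\xi_{k+1}\|\leq5\|v_k\|$ and
\begin{equation}\label{xinorm}
\|\xi_{k+1}\|^2=\|v_k\|^2-\frac{1+\rho_k}{\tau}\,\|\delta_k\|^2+\|A^*\delta_k\|^2 .
\end{equation}
For $k\geq1$, we have
\begin{equation}\label{descent}
\Phi_\mu(f_k)-\Phi_\mu(f_{k+1})\geq h_k\left(\|v_k\|^2-\frac{\rho_k}{2\tau}\,\|\delta_k\|^2\right)\geq\beta h_k\|v_k\|^2 .
\end{equation}
\end{lemma}
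{\em Proof:} By definition, $\tau Av_k=u_k-\rho_ku_{k+1}$. As $u_k$ and $u_{k+1}$ are unit vectors, $(u_k,u_{k+1})=1-\|\delta_k\|^2/2$. Therefore
\begin{eqnarray}
\tau(Av_k,\delta_k)=(1+\rho_k)\|\delta_k\|^2/2,\label{id1}\\
\tau(Av_k,u_k)=1-\rho_k+\rho_k\|\delta_k\|^2/2,\label{id2}\\
\tau^2\|Av_k\|^2=(1-\rho_k)^2+\rho_k\|\delta_k\|^2.\label{id3}
\end{eqnarray}
Expanding $\|A^*\delta_k-v_k\|^2$ and using (\ref{id1}) gives (\ref{xinorm}). The identity (\ref{id1}) also implies $\|\delta_k\|\leq2\tau\|A\|\|v_k\|$, whence $\|\xi_{k+1}\|\leq(1+2\tau\|A\|^2)\|v_k\|\leq5\|v_k\|$.

Next, (\ref{defs}) yields
\[
R(f_k)-R(f_{k+1})\geq-h_k(s_{k+1},v_k)=h_k\|v_k\|^2-h_k(Av_k,u_k).
\]
We add $\sigma_k-\sigma_{k+1}=\sigma_k(1-\rho_k)$ and use (\ref{id2}) to get the first inequality in (\ref{descent}). The second holds because $\rho_k\|\delta_k\|^2\leq\tau^2\|A\|^2\|v_k\|^2$ by (\ref{id3}).
\QED

The second lemma lets us pass from the norm of $\mathcal{F}$ to the stronger norm of $\mathcal{F}_1$, with a constant that does not depend on the dimension.

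\begin{lemma}\label{lem_l1}
For $k\geq1$,
\begin{equation}
\mu\|f_{k+1}-f_k\|_1\leq\Phi_\mu(f_k)-\Phi_\mu(f_{k+1})+3\|A\|\,\|f_{k+1}-f_k\|.
\end{equation}
\end{lemma}
{\em Proof:} Let $d=f_{k+1}-f_k$ and $J=\{\gamma:|(A^*u_k)_\gamma|>\mu w_\gamma\}$, so that $\mu^2\sum_{\gamma\in J}w_\gamma^2\leq\|A\|^2$. For $\gamma\notin J$, the gradient step does not exceed the threshold. Hence $(f_{k+1})_\gamma$ lies between $0$ and $(f_k)_\gamma$, and $|d_\gamma|=|(f_k)_\gamma|-|(f_{k+1})_\gamma|$. For $\gamma\in J$, the triangle inequality gives $|d_\gamma|\leq|(f_k)_\gamma|-|(f_{k+1})_\gamma|+2|d_\gamma|$. Summing with the weights $\mu w_\gamma$ and applying the Cauchy--Schwarz inequality on $J$, we find
\[
\mu\|d\|_1\leq R(f_k)-R(f_{k+1})+2\|A\|\|d\|.
\]
It remains to use $\sigma_{k+1}-\sigma_k\leq\|A\|\|d\|$.
\QED

In place of compactness, we shall use an error bound that remains valid at minimisers with zero residual. For later use, we allow a linear perturbation of the cost function. For $z\in\mathcal{F}$, let $M_z$ be the set of minimisers of $\Phi_\mu-(z,\cdot)$. When this set is not empty, let
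\[
\Delta_z(f)=\Phi_\mu(f)-(z,f)-\min_{f'}\left[\Phi_\mu(f')-(z,f')\right].
\]
The subgradient inequality shows that
\begin{equation}\label{gapslope}
\Delta_z(f)\leq\|\xi-z\|\,\dist(f,M_z)\qquad\mbox{for }\xi\in\partial\Phi_\mu(f).
\end{equation}

We need Hoffman's lemma \cite{Hoffman1952} in the following form. Let $P$ be a finitely generated convex cone in a Euclidean space, let $\Lambda$ be a linear map from that space to $\mathcal{G}$, and suppose that $P_g=\{x\in P:\Lambda x=g\}$ is not empty. Then there is a constant $H$ such that $\dist(x,P_g)\leq H\|\Lambda x-g\|$ for all $x\in P$.

\begin{proposition}\label{prop_eb}
If $M_z\neq\emptyset$, there is a constant $C_z>0$ such that, for all $f\in\mathcal{F}_1$,
\begin{equation}\label{eb}
\dist(f,M_z)\leq C_z\left(\sqrt{\|Af-g\|\,\Delta_z(f)}+\Delta_z(f)\right).
\end{equation}
\end{proposition}
{\em Proof:} Fix $m\in M_z$. Since $z\in\partial\Phi_\mu(m)$, formula (\ref{subphi}) provides $\bar u\in\mathcal{G}$ with
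\begin{equation}\label{certificate}
\fl\|\bar u\|\leq1,\qquad(\bar u,g-Am)=\|g-Am\|,\qquad\bar s:=z+A^*\bar u\in\partial R(m).
\end{equation}
Writing $r=g-Af$, we have $\Phi_\mu(f)-(z,f)=a(r)+b(f)+(\bar u,g)$, where
\[
a(r)=\|r\|-(\bar u,r),\qquad b(f)=\sum_\gamma\left(\mu w_\gamma|f_\gamma|-\bar s_\gamma f_\gamma\right).
\]
Both terms are nonnegative and both vanish for $f=m$. Hence $\Delta_z(f)=a(r)+b(f)$.

Let $K$ be the zero set of $a$. If $\|\bar u\|=1$, then $K$ is the half-line generated by $\bar u$, and $\left\|\,r-\|r\|\bar u\,\right\|^2=2\|r\|a(r)$. If $\|\bar u\|<1$, then $K=\{0\}$ and $a(r)\geq(1-\|\bar u\|)\|r\|$. In both cases there is a constant $C$ with
\begin{equation}\label{distK}
\dist(r,K)^2\leq C\,\|r\|\,a(r).
\end{equation}

Because $\bar s\in\mathcal{F}$, only finitely many $\gamma$ satisfy $|\bar s_\gamma|>\mu c/2$. Thus $E=\{\gamma:|\bar s_\gamma|=\mu w_\gamma\}$ is finite, and there is $0<\kappa\leq\mu c$ such that $\mu w_\gamma-|\bar s_\gamma|\geq\kappa$ for all $\gamma\notin E$. The zero set of $b$ is the convex cone $Q$ generated by the vectors $\bar s_\gamma\varphi_\gamma$, $\gamma\in E$. The projection onto $Q$ deletes the coefficients outside $E$, and those in $E$ for which $\bar s_\gamma f_\gamma<0$. Each of these contributes at least $\kappa|f_\gamma|$ to $b(f)$, so
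\begin{equation}\label{distQ}
\dist(f,Q)\leq b(f)/\kappa.
\end{equation}

We have $M_z=\{f\in Q:g-Af\in K\}$. Let $f'$ and $r'$ be the projections of $f$ onto $Q$ and of $r$ onto $K$. Then $\|Af'+r'-g\|\leq\|A\|\|f-f'\|+\|r-r'\|$. Hoffman's lemma, applied to the finitely generated cone $Q\times K$ and to $\Lambda(f',r')=Af'+r'$, therefore gives
\begin{equation}\label{hoff}
\dist(f,M_z)\leq(1+H\|A\|)\dist(f,Q)+H\dist(r,K).
\end{equation}
Inserting (\ref{distK}) and (\ref{distQ}) proves (\ref{eb}).
\QED

We can now prove convergence in any dimension.

\begin{theorem}\label{th_hilbert}
When $0<\tau<2/\|A\|^2$, the iterates (\ref{iter}) satisfy
\begin{equation}\label{length}
\sum_{k=1}^\infty\|f_{k+1}-f_k\|_1<\infty.
\end{equation}
They therefore converge in $\mathcal{F}_1$, and in $\mathcal{F}$, to a limit $f_*$. If $\sigma_*=\|Af_*-g\|>0$, then $f_*$ minimises $\Phi_\mu$, and there are $C>0$ and $0<q<1$ such that $\|f_k-f_*\|_1\leq Cq^k$ for all $k\geq1$.
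\end{theorem}
{\em Proof:} For $k\geq1$, put $D_k=\Phi_\mu(f_k)-\min\Phi_\mu$. By (\ref{descent}), this sequence is nonincreasing, and both $D_k$ and $\sigma_k$ are at most $\Phi_\mu(f_1)$. Proposition \ref{prop_eb} with $z=0$ then provides $C_1>0$ such that
\begin{equation}\label{growth}
\dist(f_k,M_0)\leq C_1\sqrt{D_k}.
\end{equation}
Combining this with (\ref{gapslope}) and Lemma \ref{lem_step}, we get $D_{k+1}\leq5\|v_k\|\,C_1\sqrt{D_{k+1}}$. With $L=5C_1$, we thus have
\begin{equation}\label{loja}
D_{k+1}\leq L^2\|v_k\|^2,\qquad D_k\geq D_{k+1}+\beta h_k\|v_k\|^2 .
\end{equation}
For $y\geq0$, the function $x\mapsto\sqrt{x+y}-\sqrt x$ is nonincreasing. Hence
\begin{equation}\label{telescope}
\fl\sqrt{D_k}-\sqrt{D_{k+1}}\geq\|v_k\|\left(\sqrt{L^2+\beta h_k}-L\right)\geq\frac{\beta\,\|f_{k+1}-f_k\|}{2\sqrt{L^2+\beta\tau\Phi_\mu(f_1)}}.
\end{equation}
Moreover, $D_k-D_{k+1}\leq2\sqrt{D_1}\,(\sqrt{D_k}-\sqrt{D_{k+1}})$. By Lemma \ref{lem_l1}, there is therefore a constant $C_2$ such that $\|f_{k+1}-f_k\|_1\leq C_2(\sqrt{D_k}-\sqrt{D_{k+1}})$. Summing, we obtain
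\begin{equation}\label{tail}
\sum_{j\geq k}\|f_{j+1}-f_j\|_1\leq C_2\sqrt{D_k},
\end{equation}
whether or not $D_k$ tends to zero. This proves (\ref{length}).

If $\sigma_*>0$, then $h_{\min}=\inf_kh_k>0$, and (\ref{loja}) gives $D_k\geq(1+\beta h_{\min}/L^2)D_{k+1}$. Thus $D_k$ tends to zero geometrically, $f_*$ is a minimiser, and the rate follows from (\ref{tail}).
\QED

\begin{remark}
The endpoint $\tau=2/\|A\|^2$ cannot be included. Let $A$ be the identity on $\mathbb{R}^2$, with unit weights, $g=(2,2)$, $\mu=1/2$ and $\tau=2$. Starting from $f_0=(1,2)$, the iterates alternate between $(1,2)$ and $(2,1)$.
\end{remark}

In infinite dimension, vanishing residuals turn out to be exceptional. This is so even if $A$ has dense range or is surjective.

\begin{corollary}\label{cor_generic}
If $g\notin A\mathcal{F}_1$, then the iterates converge linearly to a minimiser of $\Phi_\mu$, for every $\mu>0$, every $f_0$ and every $0<\tau<2/\|A\|^2$. If $\mathcal{G}$ is infinite-dimensional, the subspace $A\mathcal{F}_1$ is meagre in $\mathcal{G}$.
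\end{corollary}
{\em Proof:} Since $f_*\in\mathcal{F}_1$, the condition $g\notin A\mathcal{F}_1$ forces $\sigma_*>0$.

Suppose that $\mathcal{G}$ is infinite-dimensional and that $A\mathcal{F}_1$ is not meagre. By the open mapping theorem, there is a constant $C$ such that every $e\in\mathcal{G}$ can be written as $Af$ with $\|f\|_1\leq C\|e\|$. From $\|e\|^2=(A^*e,f)$ we deduce
\begin{equation}\label{open}
\|e\|\leq\frac Cc\,\sup_\gamma|(A^*e)_\gamma|.
\end{equation}
Given $n$, choose orthonormal vectors $e_1,\dots,e_n$ successively, requiring that $(A^*e_i)_\gamma=0$ whenever $|(A^*e_j)_\gamma|>1/n$ for some $j<i$. This is possible because each step imposes finitely many linear conditions. For each $\gamma$, at most one of the numbers $|(A^*e_i)_\gamma|$ exceeds $1/n$. Applying (\ref{open}) to $e=e_1+\dots+e_n$ gives $\sqrt n\leq C(\|A\|+1)/c$, which is false for large $n$.
\QED

\subsection{Convergence rate for vanishing residuals}
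\label{vanishing}

When $\sigma_*=0$, the time steps tend to zero and (\ref{loja}) no longer gives a rate. We shall see that the convergence is nevertheless linear if $\tau\leq1/\|A\|^2$, which we assume in this subsection. The starting point is that the speed $\|v_k\|$ is monotone, however the time steps vary.

\begin{proposition}\label{prop_speed}
We have $\|v_0\|\geq\|\xi_1\|\geq\|v_1\|\geq\|\xi_2\|\geq\dots$ and, for $k\geq1$,
\begin{eqnarray}
\|v_k+\xi_k\|^2\leq\|\xi_k\|^2-\|v_k\|^2,\label{vxi}\\
\Phi_\mu(f_k)-\Phi_\mu(f_{k+1})\geq h_k\|\xi_{k+1}\|^2.\label{descent2}
\end{eqnarray}
Moreover, $\|s_k\|\leq B:=\|A\|+\|v_0\|$ for $k\geq1$. The iterates $f_k$, $k\geq1$, and their limit $f_*$ have at most $N=\lfloor B^2/(c\mu)^2\rfloor$ nonzero coefficients each.
\end{proposition}
{\em Proof:} Since $\|A^*\delta_k\|^2\leq\|\delta_k\|^2/\tau$, the identity (\ref{xinorm}) implies
\[
\|\xi_{k+1}\|^2\leq\|v_k\|^2-\frac{\rho_k}{\tau}\,\|\delta_k\|^2.
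\]
This gives $\|\xi_{k+1}\|\leq\|v_k\|$ and, together with (\ref{descent}), the inequality (\ref{descent2}).

For $k\geq1$, we have $s_{k+1}-s_k=-(v_k+\xi_k)$. The monotonicity of $\partial R$ thus yields $(v_k+\xi_k,v_k)\leq0$. Expanding the square of the norm of $\xi_k=(v_k+\xi_k)-v_k$, we obtain (\ref{vxi}), and in particular $\|v_k\|\leq\|\xi_k\|$.

Finally, $\|s_{k+1}\|\leq\|A\|+\|v_k\|\leq B$ by (\ref{defs}). The bound on the supports follows from (\ref{suppbound}), and it passes to the limit.
\QED

The bound on $\|s_{k+1}\|$ only uses the positivity of $\sigma_0,\dots,\sigma_k$. The sparsity statement therefore also holds when the residual vanishes after finitely many steps. Notice that it bounds the size of the supports but not their location.

The next lemma gives a criterion for the limit residual to be positive. In the simplest case, $z=0$ and $\tilde f_k=f_k$, it says that $\xi_k\to0$ implies $\sigma_*>0$. The general case will allow us to remove a drift along the null space of $A$.

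\begin{lemma}\label{lem_trap}
Suppose that $\xi_k\to z$, and that there is a convergent sequence $\{\tilde f_k\}$ in $\mathcal{F}$ such that, for all large $k$,
\begin{equation}\label{shadow}
A\tilde f_k=Af_k,\qquad s_k\in\partial R(\tilde f_k),\qquad\tilde f_{k+1}-\tilde f_k=h_k(v_k+z).
\end{equation}
Then $\sigma_*>0$.
\end{lemma}
{\em Proof:} We only consider indices large enough for (\ref{shadow}) to hold. By (\ref{subphi}), $\xi_k\in\partial\Phi_\mu(\tilde f_k)$. The graph of $\partial\Phi_\mu$ is closed, so the limit of $\tilde f_k$ belongs to $M_z$, and Proposition \ref{prop_eb} applies. Put $d_k=\dist(\tilde f_k,M_z)$ and $\varepsilon_k=\|\xi_k-z\|$. From (\ref{gapslope}) and (\ref{eb}),
\[
d_k\leq C_z\sqrt{\sigma_k\varepsilon_kd_k}+C_z\varepsilon_kd_k .
\]
Once $C_z\varepsilon_k\leq1/2$, this gives $d_k\leq4C_z^2\varepsilon_k\sigma_k$. As $\varepsilon_k\to0$, we can fix an index $k$ and a point $m\in M_z$ with
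\begin{equation}\label{close}
\|A\|\,\|\tilde f_k-m\|\leq\sigma_k/4.
\end{equation}

We claim that the norm of $e_j=\tilde f_j-m$ is nonincreasing for $j\geq k$. Let $\bar u$ and $\bar s$ be associated with $m$ as in (\ref{certificate}). By (\ref{defs}) and (\ref{shadow}),
\[
e_{j+1}+h_j(s_{j+1}-\bar s)=e_j+h_jA^*(u_j-\bar u).
\]
The monotonicity of $\partial R$ gives $(s_{j+1}-\bar s,e_{j+1})\geq0$, so the left-hand side has norm at least $\|e_{j+1}\|$. On the other hand, $Ae_j=(g-Am)-\sigma_ju_j$, and $(g-Am,u_j-\bar u)\leq0$ by (\ref{certificate}). Hence
\[
(Ae_j,u_j-\bar u)\leq-\sigma_j\left(1-(u_j,\bar u)\right)\leq-\frac{\sigma_j}{2}\,\|u_j-\bar u\|^2 .
\]
It follows that
\[
\|e_{j+1}\|^2\leq\|e_j\|^2-h_j\sigma_j\left(1-\tau\|A\|^2\right)\|u_j-\bar u\|^2\leq\|e_j\|^2,
\]
as claimed. By (\ref{close}), we now have $|\sigma_j-\sigma_k|\leq\|A\|(\|e_j\|+\|e_k\|)\leq\sigma_k/2$ for all $j\geq k$. Thus $\sigma_*\geq\sigma_k/2>0$.
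\QED

We come to the key estimate: if the residual tends to zero, every step consumes a fixed fraction of the remaining time.

\begin{proposition}\label{prop_tail}
If $\sigma_*=0$, then $T_k=\sum_{j\geq k}h_j$ is finite, and there is $\theta>0$ such that $h_k\geq\theta\,T_k$ for all $k\geq1$.
\end{proposition}
{\em Proof:} We proceed in three steps.

{\em Step 1: rescaling.} Let $\nu$ be the common limit of $\|v_k\|$ and $\|\xi_k\|$. Lemma \ref{lem_trap}, with $z=0$ and $\tilde f_k=f_k$, shows that $\nu>0$. By Theorem \ref{th_hilbert}, $\Phi_\mu(f_k)\to\Phi_\mu(f_*)$. Summing (\ref{descent2}) and using (\ref{defxi}), we get
\begin{equation}\label{time}
\nu^2T_k\leq\Phi_\mu(f_k)-\Phi_\mu(f_*)\leq(\xi_k,f_k-f_*).
\end{equation}
In particular, $T_k$ is finite. Define
\[
z_k=\frac{f_k-f_*}{T_k}=-\frac1{T_k}\sum_{j\geq k}h_jv_j,\qquad\eta_k=\sqrt{2\left(\|\xi_k\|^2-\nu^2\right)} .
\]
The sequence $\eta_k$ decreases to zero. By Proposition \ref{prop_speed} and (\ref{time}),
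\begin{equation}\label{zbasic}
\|z_k\|\leq\|\xi_k\|,\qquad(\xi_k,z_k)\geq\nu^2 .
\end{equation}
Together with (\ref{vxi}), these inequalities imply
\begin{equation}\label{zclose}
\|z_k-\xi_k\|\leq\eta_k,\qquad\|z_k+v_k\|\leq2\eta_k .
\end{equation}
From $Af_*=g$ and $T_{k+1}z_{k+1}=T_kz_k+h_kv_k$, we also find
\begin{equation}\label{zstep}
\frac{h_k}{T_k}=\tau\|Az_k\|,\qquad z_{k+1}-z_k=\frac{h_k}{T_{k+1}}\,(z_k+v_k).
\end{equation}
Assume that the proposition is false. By (\ref{zstep}), this means that $\liminf_k\|Az_k\|=0$.

{\em Step 2: the sequence $\{z_k\}$ converges.} The $z_k$ are bounded and have at most $2N$ nonzero coefficients each. List the moduli of these coefficients in decreasing order, adding zeros to obtain a vector of $\mathbb{R}^{2N}$. There is an infinite set $I$ of indices $j$ along which these vectors converge and $Az_j\to0$.

Take any $\epsilon>0$ such that $\tau\|A\|\epsilon\leq1/4$ and $2\epsilon$ is smaller than every nonzero entry of the limit vector. Let $y_j$ be obtained from $z_j$ by keeping only the coefficients of modulus at most $2\epsilon$. Then $y_j\to0$ along $I$, and so does
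\[
\omega_j=\sqrt{\eta_j^2+4B\|y_j\|+4\|Az_j\|}.
\]
Fix $j\in I$ so large that $\eta_j+\omega_j\leq\epsilon$, that $\tau\|Az_j\|\leq1/4$, and that every $f_k$ with $k\geq j$ has the same signs as $f_*$ on the finite set $\supp f_*$. We claim that, for $k\geq j$,
\begin{equation}\label{gap}
\|z_k-z_j\|\leq2\epsilon\quad\Longrightarrow\quad\|z_k-z_j\|\leq\epsilon .
\end{equation}

Indeed, suppose that $\|z_k-z_j\|\leq2\epsilon$, and consider an index $\gamma$ with $|(z_j)_\gamma|>2\epsilon$. If $\gamma\in\supp f_*$, then $(f_k)_\gamma$ and $(f_j)_\gamma$ both have the sign of $(f_*)_\gamma$. Otherwise they are positive multiples of $(z_k)_\gamma$ and $(z_j)_\gamma$, which are nonzero and of the same sign. In both cases $(s_k)_\gamma=(s_j)_\gamma$. Consequently,
\[
\fl(\xi_k-\xi_j,z_j)=(s_k-s_j,y_j)-(u_k-u_j,Az_j)\geq-2B\|y_j\|-2\|Az_j\| .
\]
Using (\ref{zbasic}) and $\|\xi_k\|\leq\|\xi_j\|$, we deduce
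\[
\|\xi_k-z_j\|^2=\|\xi_k\|^2+\|z_j\|^2-2(\xi_j,z_j)-2(\xi_k-\xi_j,z_j)\leq\omega_j^2 .
\]
By (\ref{zclose}), $\|z_k-z_j\|\leq\eta_j+\omega_j\leq\epsilon$, which proves (\ref{gap}).

We now show by induction that $\|z_k-z_j\|\leq\epsilon$ for all $k\geq j$. If this holds for $k$, then $\tau\|Az_k\|\leq1/2$, so $h_k\leq T_{k+1}$ by (\ref{zstep}). By (\ref{zclose}) and (\ref{zstep}), $\|z_{k+1}-z_k\|\leq2\eta_j\leq\epsilon$. Hence $\|z_{k+1}-z_j\|\leq2\epsilon$, and (\ref{gap}) completes the induction.

As $\epsilon$ can be taken arbitrarily small, $\{z_k\}$ is a Cauchy sequence. Its limit $z$ has at most $2N$ nonzero coefficients and satisfies $Az=0$. By (\ref{zclose}), $\xi_k\to z$.

{\em Step 3: removing the drift.} Choose $t>0$ so small that $f_*+tz$ has the same signs as $f_*$ on $\supp f_*$, and set
\[
\tilde f_k=f_k+(t-T_k)\,z .
\]
This sequence converges to $f_*+tz$, and it satisfies the first and third conditions in (\ref{shadow}). For the second one, it suffices to check that $\tilde f_k$ and $f_k$ have the same sign pattern when $k$ is large. Their coefficients agree outside the finite set $\supp z$. For $\gamma\in\supp z\cap\supp f_*$, both coefficients eventually have the sign of $(f_*)_\gamma$. For $\gamma\in\supp z\setminus\supp f_*$, we have $(f_k)_\gamma=T_k(z_k)_\gamma$ and $(\tilde f_k)_\gamma\to tz_\gamma$, so both eventually have the sign of $z_\gamma$. Lemma \ref{lem_trap} now gives $\sigma_*>0$, a contradiction.
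\QED

\begin{theorem}\label{th_linear}
Let $0<\tau\leq1/\|A\|^2$. Whatever the value of $\sigma_*$, there are $C>0$ and $0<q<1$ such that the iterates (\ref{iter}) satisfy
\begin{equation}\label{rate}
\fl\|f_k-f_*\|_1\leq Cq^k,\qquad0\leq\Phi_\mu(f_k)-\Phi_\mu(f_*)\leq Cq^k,\qquad k\geq1.
\end{equation}
If $\sigma_*=0$, we also have $\|f_k-f_*\|_1\leq C\sigma_k$. The number of nonzero coefficients of $f_k$ ($k\geq1$) and of $f_*$ is bounded independently of $k$. For $f_0=0$, it is at most $4\|A\|^2/(c\mu)^2$.
\end{theorem}
{\em Proof:} The sparsity statement is contained in Proposition \ref{prop_speed}. For $f_0=0$, we have $\|f_1\|\leq\tau\|A^*g\|\leq h_0\|A\|$, and thus $B\leq2\|A\|$.

The function $\Phi_\mu$ is Lipschitz continuous on $\mathcal{F}_1$ and decreases along the iteration, so the second estimate in (\ref{rate}) follows from the first. In view of Theorem \ref{th_hilbert}, we may assume that $\sigma_*=0$. By (\ref{suppbound}) and Proposition \ref{prop_speed}, the sum of the $w_\gamma^2$ over $\supp f_k$ is at most $B^2/\mu^2$. The same holds for $\supp f_*$, which is contained in $\supp f_k$ for large $k$. The Cauchy--Schwarz inequality and the monotonicity of the speed then give
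\[
\|f_k-f_*\|_1\leq\frac{\sqrt2\,B}{\mu}\,\|f_k-f_*\|\leq\frac{\sqrt2\,B}{\mu}\,\|v_0\|\,T_k .
\]
By Proposition \ref{prop_tail}, $T_{k+1}=T_k-h_k\leq(1-\theta)T_k$ and $T_k\leq\tau\sigma_k/\theta$. Both bounds on $\|f_k-f_*\|_1$ follow.
\QED

The sparsity of the limit reduces the exceptional set of Corollary \ref{cor_generic}, and it is informative in finite dimension as well.

\begin{corollary}\label{cor_sparse}
Let $0<\tau\leq1/\|A\|^2$ and $f_0=0$. The limit $f_*$ minimises $\Phi_\mu$ unless $g$ is a linear combination of at most $4\|A\|^2/(c\mu)^2$ of the vectors $A\varphi_\gamma$. In particular, if $\mathcal{G}=\mathbb{R}^n$ and $n>4\|A\|^2/(c\mu)^2$, the iterates converge linearly to a minimiser for Lebesgue almost every $g$.
\end{corollary}
{\em Proof:} If $f_*$ is not a minimiser, then $g=Af_*$ by Theorem \ref{th_hilbert}, and Theorem \ref{th_linear} bounds the support of $f_*$. Under the condition on $n$, such data lie in a countable union of proper subspaces.
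\QED

\section{Extension to the group square-root Lasso}
\label{group}

Let $\mathcal{F}$ be the orthogonal sum of finitely or countably many closed subspaces, possibly of infinite dimension, and let $f^{(j)}$ be the components of $f$. With weights $w_j\geq c>0$, the cost function becomes
\begin{equation}
\Phi^{\rm G}_\mu(f)=\|Af-g\|+\mu\|f\|_{\rm G},\qquad\|f\|_{\rm G}=\sum_jw_j\|f^{(j)}\|.
\end{equation}
The corresponding iteration is
\begin{equation}\label{itergroup}
f_{k+1}=S^{\rm G}_{2\tau\mu\sigma_k}\!\left(f_k+\tau A^*(g-Af_k)\right),\qquad\sigma_k=\|Af_k-g\|,
\end{equation}
where $S^{\rm G}_t$ multiplies each nonzero component $x^{(j)}$ by $\max\{0,1-tw_j/(2\|x^{(j)}\|)\}$. In finite dimension, this algorithm was proposed in \cite{Bunea2014}. Its convergence was established in \cite{BDL2025}, where a flaw in the earlier argument is explained.

\begin{theorem}\label{th_group}
When $0<\tau<2/\|A\|^2$, the iterates (\ref{itergroup}) satisfy $\sum_{k\geq1}\|f_{k+1}-f_k\|_{\rm G}<\infty$, and hence converge in norm to a limit $f_*$. If $Af_*\neq g$, then $f_*$ minimises $\Phi^{\rm G}_\mu$ and $\|f_k-f_*\|_{\rm G}$ tends to zero linearly.
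\end{theorem}
{\em Proof:} Take $R=\mu\|\cdot\|_{\rm G}$. Each $f_k$ with $k\geq1$ has finitely many nonzero components. Lemma \ref{lem_step} only uses the convexity of $R$ and remains valid. We need substitutes for (\ref{growth}) and for Lemma \ref{lem_l1}.

We first follow the proof of Proposition \ref{prop_eb} with $z=0$. Now $\|\bar s^{(j)}\|\leq\mu w_j$ and $b(f)=\sum_jb_j$, with $b_j=\mu w_j\|f^{(j)}\|-(\bar s^{(j)},f^{(j)})$. As before, $E=\{j:\|\bar s^{(j)}\|=\mu w_j\}$ is finite, and there is $0<\kappa\leq\mu c$ such that $b_j\geq\kappa\|f^{(j)}\|$ for $j\notin E$. For $j\in E$,
\[
\left\|f^{(j)}-\frac{\|f^{(j)}\|}{\mu w_j}\,\bar s^{(j)}\right\|^2=\frac{2\|f^{(j)}\|\,b_j}{\mu w_j}.
\]
The zero set $Q$ of $b$ is therefore the cone generated by the finitely many vectors $\bar s^{(j)}$, $j\in E$, and
\begin{equation}\label{distQgroup}
\dist(f,Q)^2\leq2\|f\|\,b(f)/\kappa .
\end{equation}
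The estimates (\ref{distK}) and (\ref{hoff}) are unchanged. Since $\sigma_k$ and $\|f_k\|$ are bounded by (\ref{descent}), we recover (\ref{growth}).

Next, let $d=f_{k+1}-f_k$ and $J=\{j:\|(A^*u_k)^{(j)}\|>\mu w_j/2\}$, so that $\mu^2\sum_{j\in J}w_j^2\leq4\|A\|^2$. Put $\ell_j=\|f_k^{(j)}\|-\|f_{k+1}^{(j)}\|$, and consider $j\notin J$. If $f_{k+1}^{(j)}=0$, then $\|d^{(j)}\|=\ell_j$. Otherwise $\ell_j\geq h_k\mu w_j/2$ and $\|d^{(j)}\|\leq3h_k\mu w_j/2$. In both cases $\|d^{(j)}\|\leq3\ell_j$. For $j\in J$, we use $\|d^{(j)}\|\leq3\ell_j+4\|d^{(j)}\|$. Summing as in Lemma \ref{lem_l1}, we obtain
\[
\mu\|d\|_{\rm G}\leq3\left(\Phi^{\rm G}_\mu(f_k)-\Phi^{\rm G}_\mu(f_{k+1})\right)+11\|A\|\,\|d\| .
\]
With these two estimates, the proof of Theorem \ref{th_hilbert} applies as it stands.
\QED

The bound (\ref{distQgroup}) is weaker than (\ref{distQ}), and the unconditional rate of Theorem \ref{th_linear} is in fact lost for groups.

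\begin{proposition}\label{prop_example}
Let $\mathcal{F}=\mathbb{R}^2$ consist of a single group of weight one, and let $A(x,y)=x$, $g=1$ and $\mu=\tau=1$. For a suitable $f_0$, the iterates (\ref{itergroup}) converge to the minimiser $f_*=(1,0)$ and satisfy $\|f_k-f_*\|\geq(k+1)^{-1/2}$ for all $k$.
\end{proposition}
{\em Proof:} The point $(1,0)$ is a minimiser because $\Phi^{\rm G}_1(x,y)\geq|1-x|+|x|\geq1$. Start from $f_0=(1-\sigma_0,1)$ with $0<\sigma_0<1$. Then $f_k=(1-\sigma_k,y_k)$ with $0<y_k\leq1$, where
\[
\sigma_{k+1}=\sigma_k/n_k,\qquad y_{k+1}=(1-\sigma_{k+1})\,y_k,\qquad n_k=\sqrt{1+y_k^2}.
\]
The ratios $t_k=\sigma_k/y_k^2$ satisfy $t_k/t_{k+1}=n_k-2\sigma_k+\sigma_k^2/n_k$. Since $1+y_k^2/4\leq n_k\leq1+y_k^2/2$, it follows that
\[
1+y_k^2\left(\frac14-2t_k\right)\leq\frac{t_k}{t_{k+1}}\leq1+y_k^2\left(\frac12-t_k\right).
\]
Thus $t_k$ increases once it exceeds $1/2$, and decreases once it is below $1/8$. The values of $\sigma_0$ for which these two events occur form disjoint open subsets of the interval $(0,1)$. Both are nonempty, because $t_0=\sigma_0$. By connectedness, there is a $\sigma_0$ for which $1/8\leq t_k\leq1/2$ for all $k$. For this choice,
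\[
\frac18\leq\frac1{y_{k+1}^2}-\frac1{y_k^2}=t_{k+1}(2-\sigma_{k+1})\leq1 .
\]
Hence $(1+k)^{-1/2}\leq y_k\leq(1+k/8)^{-1/2}$ and $\sigma_k\leq y_k^2/2\to0$.
\QED

\section{Concluding remarks}
\label{conclusion}

The convergence theorems of \cite{BDL2025} hold in Hilbert spaces, for the same stepsizes and in the norm of the penalty. The $O(1/k)$ estimate of that paper required both $\tau\leq1/\|A\|^2$ and $\sigma_*>0$. For the $\ell^1$-penalty, we have seen that either of these two conditions alone gives a linear rate.

Our results have three limitations. First, the constants $C$ and $q$ depend on the problem and on $f_0$, and they are not explicit: they involve a Hoffman constant and, when $\sigma_*=0$, an argument by contradiction. Second, the limit can still fail to be a minimiser, as in the example of \cite{BDL2025}. Corollaries \ref{cor_generic} and \ref{cor_sparse} only restrict the data for which this can happen. Third, when $1/\|A\|^2<\tau<2/\|A\|^2$ and $\sigma_*=0$, we have proved finite length but no rate. In that range, (\ref{xinorm}) only guarantees a decrease of the speed at those steps for which $\sigma_{k+1}\geq(\tau\|A\|^2-1)\sigma_k$, and we do not know whether the convergence is always linear.

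\end{document}
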